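\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\sg}{\sigma_\gamma}

\title{\bf A sparsity threshold for trend recovery in state-space models with fractional differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
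We study the smallest mean squared error (MSE), over all estimators, for a trend whose difference of order $d>0$ is an i.i.d.\ sequence with variance $\sg^2$. Burman, Ding and Shumway showed that penalized least squares is inconsistent when $d<1/2$. We ask whether every estimator must be. We keep their scaling and suppose that the innovations and the i.i.d.\ observation errors are nonzero with probabilities $a,b\in(0,1]$, the nonzero values being sub-Gaussian with bounded densities. For every $0<d<1/2$, consistent recovery is possible if $a+b<1$ and impossible if $a+b>1$, and the recovery is stable under small perturbations of the data. More generally, the optimal MSE is at most $\sg^2n^{-1/3}$, up to logarithms, if $a+b<1$ and $d$ is not an integer. It is at least of order $\sg^2$ if $a+b>1$ or $d$ is an integer. When $a+b<1$ and $d$ is transcendental, its exact order is $\sg^2/n$. The main tool is a deterministic bound, valid for every non-integer $d$, on the number of small singular values of submatrices of the fractional differencing matrix.
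\end{abstract}

\section{Introduction}
Separating a stochastic trend from observation errors is a basic problem of time series analysis. A standard state-space formulation is
\begin{equation}\label{eq_model}
Y_t=\mu_t+\varepsilon_t,\qquad \nabla^d\mu_t=\gamma_t,\qquad 1\le t\le n,
\end{equation}
where the innovations $\gamma_t$ are i.i.d.\ with mean zero and variance $\sg^2$, and are independent of the errors $\varepsilon_t$. The usual estimator minimizes
\begin{equation}\label{eq_pls}
\sum_t(Y_t-\mu_t)^2+\nu\sum_t(\nabla^d\mu_t)^2 .
\end{equation}

Burman and Shumway \cite{BS} found the MSE of this estimator for integer $d$. Burman, Ding and Shumway \cite{BDS} treated all $d>0$, scaling $\sg^2$ so that the signal-to-noise ratio is of order one. The MSE has order $n^{-(2d-1)/(2d)}$ for $d>1/2$ and order $\log\log n/\log n$ for $d=1/2$. For $d<1/2$ it has a positive limit, which they interpret as the impossibility of consistent recovery. Their analysis concerns one linear estimator, and its risk depends only on second moments.

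In this paper, we ask how far these results can be improved when all estimators are allowed. We consider zero-inflated laws, which describe occasional shocks and occasional measurement errors and satisfy the assumptions of \cite{BDS}. Let $a=\PP(\gamma_t\neq0)$ and $b=\PP(\varepsilon_t\ne0)$ be positive, let the errors be i.i.d., and let the nonzero values be sub-Gaussian with bounded densities. The Gaussian model has $a=b=1$. Our findings are as follows. First, if $a+b<1$ and $d$ is not an integer, a constrained version of (\ref{eq_pls}) has MSE at most $\sg^2n^{-1/3}$ up to logarithms; see part (1) of Theorem \ref{thm_main}. It is therefore consistent at a polynomial rate for all $0<d\le1/2$. Second, if $a+b>1$ or $d$ is an integer, every estimator has MSE at least of order $\sg^2$; see part (2). Since $\sg^2\asymp1$ for $d<1/2$, the line $a+b=1$ separates consistency from inconsistency in that range. Third, no estimator improves on the order $\sg^2/n$, and this order is attained when $a+b<1$ and $d$ is transcendental; see part (3). Finally, for $d<1/2$, Theorem \ref{thm_stable} shows that the recovery does not rely on infinitely precise data.

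We next describe related work. Nonlinear estimation in non-Gaussian state-space models is studied, for example, in \cite{KPAU,BG}. The closest results to ours come from information theory. Wu and Verd\'u \cite{WV} showed that the fraction of continuously distributed coordinates is the critical rate for linear compression. Stotz, Riegler, Agustsson and B\"olcskei \cite{SRAB} proved the corresponding result for separating two signals, for Lebesgue almost every choice of one of the two mixing matrices. Deterministic compression matrices with the optimal rate can be designed by polarization \cite{LMK,HA}. These works suggest the value $a+b=1$. They do not apply to (\ref{eq_model}), in which the matrix is prescribed, triangular and Toeplitz. Indeed, the suggested threshold is wrong for every integer $d$.

For a prescribed matrix one needs an uncertainty principle, such as those of \cite{DS,Tao} for the Fourier matrix. Fern\'andez-Bertolin, Roncal and R\"uland \cite{FRR} showed that a nonzero sequence and its fractional discrete Laplacian cannot both be finitely supported, although both can vanish on any given finite set. Our problem involves vanishing on two different, irregular sets of positive density. Theorem \ref{thm_up} gives a bound in this situation, and we know of no earlier one. Its proof deforms the fractional difference analytically into a fractional shift, whose minors are Cauchy determinants. The use of subharmonicity along such a deformation is modeled on the work of Herman \cite{Herman} and of Craig and Simon \cite{CS} on Lyapunov exponents.

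Two limitations should be noted. First, our estimators use known parameters and search over supports. They show what is statistically possible, and we make no claim about computation. Second, we do not settle the line $a+b=1$ for non-integer $d$, or the exact rate for $a+b<1$ when $d$ is algebraic and not an integer.

Section \ref{sec_setup} gives the assumptions and the estimator. Section \ref{sec_main} states the main results and reduces them to a few technical statements, which are proved in Appendices \ref{app_prop} and \ref{app_up}.

\medskip
\noindent{\bf Conventions.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ may change from line to line. They depend only on $d$, $\tau$ and the two laws in Assumption \ref{assum}. The submatrix of $G$ with rows $R$ and columns $B$ is $G[R,B]$, and $G_J$ consists of the columns in $J$.

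\section{Background, assumptions and the estimator}\label{sec_setup}
For real $\alpha$, let $\calS_\alpha$ be the $n\times n$ lower triangular matrix whose $(t,j)$ entry is the coefficient of $z^{t-j}$ in $(1-z)^{-\alpha}$. Then $\calS_\alpha\calS_\beta=\calS_{\alpha+\beta}$. For $\alpha\ge0$ we have $\|\calS_{-\alpha}\|\le2^\alpha$, since the norm of a Toeplitz matrix is at most the supremum of its symbol. The differencing matrix is
\[
D=\calS_{-d},\qquad D_{tj}=(-1)^{t-j}\binom{d}{t-j}\quad(t\ge j).
\]
We write $\psi_{t-j}$ for the entries of $\calS_d$, so that $\psi_k=\OO((k+1)^{d-1})$. As in the simulations of \cite{BDS}, the initial conditions are zero; see also Remark \ref{rem_initial}.

\begin{assumption}\label{assum}
We observe $\bm Y=\bm\mu+\bm\varepsilon$ with $\bm\mu=\sg\calS_d\bm\xi$ and $d>0$, where the following hold.
\begin{enumerate}
\item The sequences $\{\xi_t\}$ and $\{\varepsilon_t\}$ are independent. Each is i.i.d., sub-Gaussian and of mean zero, with a law that does not depend on $n$, and $\E\xi_t^2=1$.
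\item We have $\PP(\xi_t\ne0)=a$ and $\PP(\varepsilon_t\ne0)=b$ with $a,b\in(0,1]$. Conditionally on being nonzero, each variable has a density bounded by some $K\ge1$.
\item For a constant $\tau>0$, we have $\sg^2=\tau^2/\int_1^nx^{2d-2}\,\dd x$.
\end{enumerate}
\end{assumption}

The last condition is the scaling of \cite{BDS}. It gives $\tau^2n^{-2d}\le\sg^2\le C$ for $n\ge2$, and $\sg^2\downarrow\tau^2(1-2d)$ when $d<1/2$. Our object is
\[
\calR_n=\inf_{\check{\bm\mu}}\frac1n\E\|\check{\bm\mu}-\bm\mu\|^2,
\]
where $\check{\bm\mu}$ ranges over all measurable functions of $\bm Y$.

We collect the unknowns in $\bm V=(\bm\xi,\bm\varepsilon)\in\R^{2n}$, indexed by $\{1,2\}\times[n]$, and denote its support by $T$. Given $T$, the coordinates of $\bm V_T$ are independent and sub-Gaussian, with mean zero and densities bounded by $K$. Observing $\bm Y$ is equivalent to observing
\begin{equation}\label{eq_X}
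\bm X=\sg^{-1}D\bm Y=M\bm V,\qquad M=[\,I,\ \sg^{-1}D\,].
\end{equation}
For an index set $J$ and a set of times $F\subset[n]$, put $J(F)=J\cap(\{1,2\}\times F)$.

We now define the estimator for $a+b<1$. Let $\lambda_0$ be a sufficiently large constant. For a tuning parameter $\lambda\in[\lambda_0,n^{2/3}]$, set
\begin{equation}\label{eq_parameters}
\delta=\frac{1-a-b}{2},\qquad \ell=\lceil\log^2\lambda\rceil,\qquad\theta=\sqrt{\ell/\lambda}.
\end{equation}
Partition $[n]$ into intervals, called blocks, with lengths between $\ell$ and $2\ell$. A block $F$ is \emph{crowded} for $J$ if $|J(F)|>(1-\delta)|F|$. The set $J$ is \emph{admissible} if $|J|\le(a+b+\theta)n$ and at most $n/\lambda^2$ blocks are crowded for it. A vector $\bm v\in\R^{2n}$ is \emph{feasible} if its support is admissible and
\begin{equation}\label{eq_feasible}
\|\bm X-M\bm v\|\le e^{-2\lambda}\sqrt n,\qquad\|\bm v\|^2\le\ell n .
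\end{equation}
The feasible set is compact. Let $\widetilde{\bm V}=(\widetilde{\bm\xi},\widetilde{\bm\varepsilon})$ be a feasible vector of least norm, with $\widetilde{\bm V}=\bm0$ if there is none, and put
\begin{equation}\label{eq_estimator}
\widetilde{\bm\mu}_\lambda=\bm Y-\widetilde{\bm\varepsilon}.
\end{equation}
A candidate trend $\bm m$ corresponds to $\bm v=(\sg^{-1}D\bm m,\bm Y-\bm m)$, for which $\|\bm v\|^2=\|\bm Y-\bm m\|^2+\sg^{-2}\|D\bm m\|^2$. Up to the tolerance in (\ref{eq_feasible}), we are thus minimizing (\ref{eq_pls}) under a joint sparsity constraint.

\section{Asymptotic behavior of the optimal mean squared error}\label{sec_main}
\subsection{Main results}

\begin{theorem}\label{thm_main}
Under Assumption \ref{assum}, the following hold for all large $n$.
\begin{enumerate}
\item[(1).] If $a+b<1$ and $d$ is not an integer, then with $\lambda=n^{2/3}$,
\[
\calR_n\le\frac1n\E\|\widetilde{\bm\mu}_\lambda-\bm\mu\|^2\le\sg^2\,n^{-1/3}(\log n)^C .
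\]
\item[(2).] If $a+b>1$ or $d$ is an integer, then $\calR_n\ge c\sg^2$.
\item[(3).] In all cases $\calR_n\ge c\sg^2/n$. If $a+b<1$ and $d$ is transcendental, then $\calR_n\asymp\sg^2/n$.
\end{enumerate}
\end{theorem}

For example, let $d=1/4$, let the nonzero values be Gaussian, and fix the two variances. If $a=b=0.49$, the optimal MSE tends to zero polynomially. If $a=b=0.51$, it stays away from zero. Every linear estimator has the same risk in the two models.

The next result allows a perturbation of the data. It may be dense and may depend on $\bm V$ in any way.

\begin{theorem}\label{thm_stable}
Suppose Assumption \ref{assum} holds with $0<d<1/2$ and $a+b<1$. Let $\lambda_0\le\lambda\le n^{2/3}$, and let $\bm\zeta$ be a random vector with $\E\|\bm\zeta\|^2\le e^{-6\lambda}n$. If $\widetilde{\bm\mu}_\lambda$ is computed from $\bm Y+\bm\zeta$ in place of $\bm Y$, then
\[
\frac1n\E\|\widetilde{\bm\mu}_\lambda-\bm\mu\|^2\le C\frac{\log^2\lambda}{\sqrt\lambda}.
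\]
\end{theorem}

Thus a perturbation of small root mean square $\eta$ leaves a limiting MSE of order at most $(\log\log(1/\eta))^2/\sqrt{\log(1/\eta)}$. Theorem \ref{thm_stable} and part (1) of Theorem \ref{thm_main} rest on the following uncertainty principle, which is proved in Appendix \ref{app_up}.

\begin{theorem}\label{thm_up}
For every non-integer $d>0$ there is a constant $C_d$ with the following property. Let $L\ge1$, and let $R=\{t_1<\dots<t_k\}$ and $B=\{j_1<\dots<j_k\}$ be subsets of $[n]$ with $|t_i-j_i|\le L$ for all $i$. Then, for $1\le\lambda\le n^{2/3}$, the matrix $D[R,B]$ has at most $C_d\,n\sqrt{L/\lambda}$ singular values in $[0,e^{-\lambda}]$. In particular,
\[
\operatorname{rank}D[R,B]\ge k-C_d\sqrt L\,n^{2/3}.
\]
\end{theorem}

The conclusion fails for every integer $d$. Indeed, if $B$ consists of multiples of $d+2$ and $R=B+d+1$, then $D[R,B]=0$. We close this subsection with two consequences for $0<d<1/2$.

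\begin{remark}\label{rem_initial}
In this range, the trend in \cite{BDS} may contain an initial term $\beta\calS_{d-1}\bm1=\beta\calS_d\bm e_1$, where $\bm e_1$ is the first unit vector. Consistency for $a+b<1$ persists when $\beta$ is unknown. Subtracting $Y_1\calS_d\bm e_1$ from the data removes $\beta$ and leaves the perturbation $\bm\zeta=-(\sg\xi_1+\varepsilon_1)\calS_d\bm e_1$, with $\E\|\bm\zeta\|^2=\OO(1)$. We apply Theorem \ref{thm_stable} with $\lambda=(\log n)/7$ and add the subtracted vector back.
\end{remark}

\begin{remark}
The threshold does not come from starting the process at time one. Consider the stationary processes
\[
\mu_t^\circ=\tau\sqrt{1-2d}\sum_{k\ge0}\psi_k\xi_{t-k},\qquad Y_t^\circ=\mu_t^\circ+\varepsilon_t,\qquad t\in\mathbb Z .
\]
Then $\mu_0^\circ$ is almost surely a function of $\{Y_t^\circ\}$ if $a+b<1$, and it is not if $a+b>1$. In the first case a perfect filter exists in the sense of Furstenberg \cite{Fur}.

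To prove this, note that $\E\|\bm\mu^\circ-\bm\mu\|^2/n\to0$ on $[n]$, because $\sum\psi_k^2<\infty$. If $a+b<1$, stationarity and Theorem \ref{thm_stable} give $\E\operatorname{Var}(\mu_0^\circ\mid\{Y_t^\circ\})\le C\log^2\lambda/\sqrt\lambda$ for every $\lambda\ge\lambda_0$. Conversely, if $\mu_0^\circ$ is a function of $\{Y_t^\circ\}$, it is an $L^2$ limit of bounded Lipschitz functions of finitely many $Y_t^\circ$. Sliding these functions along $\bm Y$ gives $\calR_n\to0$, which Theorem \ref{thm_main} excludes when $a+b>1$.
\end{remark}

\subsection{Dimension and volume arguments: proof of Theorems \ref{thm_main} and \ref{thm_stable}}
We use the following four statements, whose proofs are in Appendix \ref{app_prop}. Assumption \ref{assum} is in force throughout.

\begin{proposition}\label{prop_V}
Let $a+b<1$, let $d$ be a non-integer, and let $\lambda_0\le\lambda\le n^{2/3}$. Suppose $\bm X$ and $\widetilde{\bm V}$ are computed from $\bm Y+\bm\zeta$, where $\E\|\bm\zeta\|^2\le\sg^2e^{-5\lambda}n$. Then $\bm V$ is feasible with probability at least $1-e^{-c\ell}$, and
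\[
\E\|\widetilde{\bm V}-\bm V\|^2\le Cn\log^2\lambda/\sqrt\lambda .
\]
\end{proposition}

\begin{proposition}\label{prop_trans}
If $a+b<1$ and $d$ is transcendental, then $\calR_n\le C\sg^2/n$.
\end{proposition}

\begin{lemma}\label{lem_volume}
Let $\bm Z\in\R^p$, $p\le2n$, have a density bounded by $K^p$. Let $P$ be an orthogonal projection of rank $k$, and let $g:\R^p\to\R^p$ be measurable. For $r>0$ and $\Lambda\ge1$,
\[
\PP\big(\|P\bm Z-g(\bm Z-P\bm Z)\|\le r\sqrt n,\ \|\bm Z\|\le\Lambda\sqrt n\big)\le(e^\pi K\Lambda)^{2n}r^k .
\]
\end{lemma}

\begin{lemma}\label{lem_poincare}
Let $a+b<1$ and $\lambda=n^{2/3}$, with $n$ large. With probability at least $1-e^{-\ell}$, we have $\|\bm u\|\le\ell^C\|D\bm u\|$ for every $\bm u\in\R^n$ such that $\bm\varepsilon+\bm u$ has at least $\delta\ell$ zeros in each block.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_stable}]
For $d<1/2$ we have $\sg^2\ge\tau^2(1-2d)\ge e^{-\lambda}$, so Proposition \ref{prop_V} applies. It remains to note that $\widetilde{\bm\mu}_\lambda-\bm\mu=\bm\varepsilon-\widetilde{\bm\varepsilon}+\bm\zeta$.
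\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We begin with (1). Put $\bm W=\widetilde{\bm V}-\bm V$ and $\bm u=\widetilde{\bm\varepsilon}-\bm\varepsilon=\bm\mu-\widetilde{\bm\mu}_\lambda$. Since $n/\lambda^2<1$, admissible sets have no crowded blocks. Hence $\bm\varepsilon+\bm u$ has at least $\delta\ell$ zeros in each block. If $\bm V$ is feasible, then so is $\widetilde{\bm V}$, and $\|M\bm W\|\le e^{-2\lambda}\sqrt n\le1$. By (\ref{eq_X}), this gives $\|D\bm u\|\le\sg(\|\bm W\|+1)$. Lemma \ref{lem_poincare} then shows that
\[
\|\bm u\|\le\ell^C\sg(\|\bm W\|+1)
\]
outside an event of probability at most $e^{-c\ell}$. As $\E\|\bm u\|^4\le C\ell^2n^2$, the Cauchy--Schwarz inequality and Proposition \ref{prop_V} yield
\[
\E\|\bm u\|^2\le\ell^C\sg^2n^{2/3}+C\ell ne^{-c\ell}.
\]
The last term is negligible, because $\ell\asymp\log^2n$ and $\sg^2\ge\tau^2n^{-2d}$.

Next we prove (2). We claim that $\dim\ker M_T\ge c_0n$ with probability tending to one, for a constant $c_0>0$. If $a+b>1$, this follows from $\dim\ker M_T\ge|T|-n$. If $d$ is an integer, consider the linearly independent vectors $(-D\bm e_t,\sg\bm e_t)\in\ker M$, $t\le n-d$. Each is supported in $T$ with probability $a^{d+1}b$. These events are $d$-dependent, so the claim follows from Chebyshev's inequality.

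Given an estimator $\check{\bm\mu}$, set $\check{\bm V}=(\sg^{-1}D\check{\bm\mu},\bm Y-\check{\bm\mu})$. Since $\sg$ is bounded,
\begin{equation}\label{eq_transfer}
\|\check{\bm V}-\bm V\|\le C\sg^{-1}\|\check{\bm\mu}-\bm\mu\|.
\end{equation}
Choose a constant $\Lambda\ge1$ with $\PP(\|\bm V\|>\Lambda\sqrt n)\le1/4$, and then $r\in(0,1)$ with $(e^\pi K\Lambda)^2r^{c_0}\le1/2$. Condition on a support $T$ with $\dim\ker M_T\ge c_0n$, and let $P$ project $\R^T$ onto this kernel. The data, and hence $P\check{\bm V}_T$, are functions of $\bm V_T-P\bm V_T$. By Lemma \ref{lem_volume},
\[
\PP\big(\|\check{\bm V}-\bm V\|\le r\sqrt n,\ \|\bm V\|\le\Lambda\sqrt n\mid T\big)\le2^{-n}.
\]
Hence $\PP(\|\check{\bm V}-\bm V\|>r\sqrt n)\ge1/2$ for large $n$, uniformly in $\check{\bm\mu}$. With (\ref{eq_transfer}), this proves (2).

Finally, the upper bound in (3) is Proposition \ref{prop_trans}. For the lower bound, condition on all variables before time $n$ and on the event $\xi_n\varepsilon_n\ne0$, which has probability $ab$. Estimating $\mu_n$ then means estimating $\sg\xi_n$ from $Z=\sg\xi_n+\varepsilon_n$. Conditionally, $(\xi_n,Z)$ has a density bounded by $K^2$, and $\E Z^2\le C$. So for every measurable $g$ and all $r,\Lambda>0$,
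\[
\PP(|\xi_n-g(Z)|\le r)\le4K^2r\Lambda+C\Lambda^{-2}.
\]
This is at most $1/2$ for suitable constants $\Lambda$ and $r$. Therefore $\E(\check\mu_n-\mu_n)^2\ge c\sg^2$.
\end{proof}

\appendix
\section{Proof of Propositions \ref{prop_V} and \ref{prop_trans}}\label{app_prop}
\subsection{Preliminary results}

\begin{proof}[Proof of Lemma \ref{lem_volume}]
In every dimension $\int e^{-\pi\|x\|^2}\dd x=1$, so a ball of radius $\sqrt n$ has volume at most $e^{\pi n}$. Integrate first over the range of $P$ and then over its kernel. The set in question has volume at most $r^ke^{\pi n}\cdot\Lambda^{p-k}e^{\pi n}$, and the density is at most $K^{2n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_poincare}]
Let $q=\lceil d\rceil$. All polynomials in this proof have degree less than $q$. By Lagrange interpolation, a polynomial bounded by $x$ at $q$ points of a block is bounded by $\Gamma x$ on that block, where $\Gamma=q(2\ell)^q$. For a set $Z'$ of at least $q$ times, let $p_{Z'}$ interpolate $\bm\varepsilon$ at the first $q$ points of $Z'$.

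Let $\mathcal H$ be the event that $\max_t|\varepsilon_t|\le\ell$ and that
\begin{equation}\label{eq_rough}
\max_{t\in Z'}|\varepsilon_t-p_{Z'}(t)|>1/\ell
\end{equation}
whenever $Z'$ lies in one block, $|Z'|\ge\delta\ell-q$, and $\bm\varepsilon$ has no zero in $Z'$. Conditioning on the first $q$ values in $Z'$ and taking a union bound, we get
\[
\PP(\mathcal H^c)\le Cne^{-c\ell^2}+n4^\ell(2K/\ell)^{\delta\ell-2q}\le e^{-\ell},
\]
since $\ell\asymp\log^2n$.

Assume $\mathcal H$, and fix $\bm u$ and a block $F$. Let $p$ interpolate $\bm u$ at the first $q$ points of $F$. At the remaining points of $F$, the $q$th difference of $\bm u-p$ equals $\calS_{-q}\bm u$. Summing $q$ times gives
\[
\max_F|\bm u-p|\le s:=(2\ell)^q\max_F|\calS_{-q}\bm u| .
\]
Thus $|\bm\varepsilon+p|\le s$ on the set $Z$ of zeros of $\bm\varepsilon+\bm u$ in $F$. If $\bm\varepsilon$ vanishes at $q$ points of $Z$, then $\max_F|p|\le\Gamma s$. Otherwise (\ref{eq_rough}) applies to $Z'=\{t\in Z:\varepsilon_t\neq0\}$. Since $\max_F|p+p_{Z'}|\le\Gamma s$, it gives $(1+\Gamma)s>1/\ell$, and therefore
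\[
\max_F|p|\le\Gamma(\ell+s)\le\Gamma\{\ell^2(1+\Gamma)+1\}s .
\]
In both cases $\max_F|\bm u|\le\ell^C\max_F|\calS_{-q}\bm u|$. We square, sum over the blocks, and use $\|\calS_{-q}\bm u\|=\|\calS_{d-q}D\bm u\|\le2\|D\bm u\|$.
\end{proof}

For a matrix $G$, let $N(G)$ be the number of eigenvalues of $G^*G$ in $[0,e^{-2\lambda}]$. By the min-max principle, this is the largest dimension of a subspace on which $\|G\bm v\|\le e^{-\lambda}\|\bm v\|$. In particular, deleting one column lowers $N(G)$ by at most one. The excess of an index set $J$ is
\[
\ex(J)=\sum_{\text{blocks }F}\big(|J(F)|-|F|\big)_+ .
\]

\begin{lemma}\label{lem_columns}
If $d$ is not an integer and $\lambda_0\le\lambda\le n^{2/3}$, then $N(M_J)\le C\theta n+\ex(J)$ for every $J$.
\end{lemma}

\begin{proof}
After deleting $\ex(J)$ columns, we may assume $\ex(J)=0$. Write $J=(\{1\}\times A)\cup(\{2\}\times B)$. Every block satisfies $|B\cap F|\le|F\setminus A|$, so there is $R\subset[n]\setminus A$ with $|R\cap F|=|B\cap F|$ for all $F$. The $i$th elements of $R$ and $B$ lie in the same block and differ by at most $2\ell$.

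Let $E\subset\R^J$ be a subspace on which $\|M\bm v\|\le e^{-\lambda}\|\bm v\|$. For $\bm v=(\bm x,\sg\bm z)\in E$ we have $M\bm v=\bm x+D\bm z$, so
\[
\|\bm v\|\le\|\bm x\|+\sg\|\bm z\|\le e^{-\lambda}\|\bm v\|+(2^d+\sg)\|\bm z\| .
\]
Hence $\|\bm v\|\le C\|\bm z\|$, and $\bm v\mapsto\bm z$ is injective on $E$. Since $\bm x$ vanishes on $R$,
\[
\|D[R,B]\bm z_B\|\le\|M\bm v\|\le Ce^{-\lambda}\|\bm z\|\le e^{-\lambda/2}\|\bm z\|.
\]
Theorem \ref{thm_up}, with $L=2\ell$ and with $\lambda/2$ in place of $\lambda$, gives $\dim E\le C\theta n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_V}}
We enlarge $\lambda_0$ whenever needed. In particular, $\delta\ell\ge1$ and $2\ell/\lambda^2\le\theta$. Each block contributes at most $2\ell$ to an excess, so admissible sets have excess at most $\theta n$.

\medskip\noindent{\it Step 1: the true vector is feasible.}
By Hoeffding's inequality, a block is crowded for $T$ with probability at most $e^{-\delta^2\ell}$. By Markov's inequality, more than $n/\lambda^2$ blocks are crowded with probability at most $\lambda^2e^{-\delta^2\ell}$. Moreover,
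\begin{gather*}
\PP\big(\big||T|-(a+b)n\big|>\theta n\big)\le2e^{-\theta^2n}\le2e^{-\ell},\qquad\PP(\|\bm V\|^2>\ell n)\le e^{-n},\\
\PP\big(\|\sg^{-1}D\bm\zeta\|>e^{-2\lambda}\sqrt n\big)\le4^de^{-\lambda}.
\end{gather*}
Let $\mathcal G_1$ be the event that $\bm V$ is feasible and $|T|\ge(a+b-\theta)n$. By (\ref{eq_parameters}), $\PP(\mathcal G_1^c)\le e^{-c\ell}$.

\medskip\noindent{\it Step 2: an admissible set that fits the data contains most of $T$.}
Let $C_1$ be a constant chosen below. Let $\mathcal G_2$ be the event that no admissible $J$ with $|T\setminus J|\ge C_1\theta n$ satisfies
\begin{equation}\label{eq_fit}
\operatorname{dist}(M\bm V,\operatorname{range}M_J)\le2e^{-2\lambda}\sqrt n\quad\text{and}\quad\|\bm V\|^2\le\ell n .
\end{equation}
We show that $\PP(\mathcal G_2^c)\le e^{-n}$.

Condition on $T$ and fix such a set $J$. Form $U\subset T\setminus J$ by taking $\min\{|(T\setminus J)(F)|,\lfloor\delta|F|\rfloor\}$ elements from each block $F$. Since $|(T\setminus J)(F)|\le2|F|$ and $\lfloor\delta|F|\rfloor\ge\delta|F|/2$, we have $|U|\ge\delta C_1\theta n/4$. Only blocks that are crowded for $J$ contribute to $\ex(J\cup U)$, so this excess is at most $\theta n$. Lemma \ref{lem_columns} gives $N(M_{J\cup U})\le C_2\theta n$, where $C_2$ does not depend on $C_1$. We take $C_1=4(C_2+1)/\delta$.

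Let $Q$ project onto the orthogonal complement of the range of $M_J$, and let $M_J^+$ be the pseudoinverse. The map $\bm w\mapsto(-M_J^+M_U\bm w,\bm w)$ from $\R^U$ to $\R^{J\cup U}$ does not decrease norms, and its composition with $M_{J\cup U}$ is $QM_U$. Hence $N(QM_U)\le C_2\theta n$. Consequently there is an orthogonal projection $P$ of $\R^U$, of rank at least $\theta n$, such that
\[
\|QM_U\bm w\|\ge e^{-\lambda}\|P\bm w\|\qquad\text{for all }\bm w\in\R^U.
\]

Now condition also on the coordinates of $\bm V$ outside $U$. The distance in (\ref{eq_fit}) is $\|QM\bm V\|$. So any two values $\bm w,\bm w'$ of $\bm V_U$ that satisfy (\ref{eq_fit}) obey $\|P(\bm w-\bm w')\|\le4e^{-\lambda}\sqrt n$. By Lemma \ref{lem_volume} with a constant function $g$, the conditional probability of (\ref{eq_fit}) is at most $(C\ell)^n(4e^{-\lambda})^{\theta n}$. There are at most $4^n$ sets $J$, and $\lambda\theta=\sqrt{\lambda\ell}$. Hence
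\[
\PP(\mathcal G_2^c)\le\big(C\ell e^{-\sqrt{\lambda\ell}}\big)^n\le e^{-n}.
\]

\medskip\noindent{\it Step 3: the error on $\mathcal G=\mathcal G_1\cap\mathcal G_2$.}
Put $\bm W=\widetilde{\bm V}-\bm V$, and let $\widetilde T$ be the support of $\widetilde{\bm V}$. On $\mathcal G$ both vectors are feasible, so $\|M\bm W\|\le2e^{-2\lambda}\sqrt n$ and $\widetilde T$ satisfies (\ref{eq_fit}). Therefore $|T\setminus\widetilde T|<C_1\theta n$, and
\[
|\widetilde T\setminus T|=|\widetilde T|-|T|+|T\setminus\widetilde T|\le(C_1+2)\theta n .
\]
Thus $T\cup\widetilde T$ belongs to the family $\mathcal J=\{J\supset T:|J\setminus T|\le(C_1+2)\theta n\}$. This family depends only on $T$, and $\log|\mathcal J|\le Cn\theta\log(1/\theta)$.

For $J\in\mathcal J$, let $P_J$ project onto the span of the eigenvectors of $M_J^\top M_J$ with eigenvalues at most $e^{-2\lambda}$. When $T$ is admissible, $\ex(J)\le\ex(T)+|J\setminus T|\le C\theta n$, so $\operatorname{rank}P_J\le C\theta n$ by Lemma \ref{lem_columns}. For $J=T\cup\widetilde T$ we have
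\[
\|\bm W-P_J\bm W\|\le e^\lambda\|M\bm W\|\le2e^{-\lambda}\sqrt n .
\]
Since $\|\bm V+\bm W\|\le\|\bm V\|\le\sqrt{\ell n}$,
\[
\|\bm W\|^2\le-2\langle\bm V,\bm W\rangle\le2\|P_J\bm V\|\,\|\bm W\|+4\sqrt\ell e^{-\lambda}n .
\]
It follows that, on $\mathcal G$,
\begin{equation}\label{eq_W}
\|\bm W\|^2\le4\max_{J\in\mathcal J}\|P_J\bm V\|^2+8\sqrt\ell e^{-\lambda}n .
\end{equation}

Let $\bm g$ be an independent standard Gaussian vector. Given $T$, the coordinates of $\bm V$ are independent, centered and sub-Gaussian. So for a small constant $\kappa>0$,
\[
\E\big[e^{\kappa\|P_J\bm V\|^2}\mid T\big]=\E\big[e^{\sqrt{2\kappa}\langle P_J\bm g,\bm V\rangle}\mid T\big]\le\E e^{C\kappa\|P_J\bm g\|^2}\le2^{\operatorname{rank}P_J}.
\]
By Jensen's inequality, $\E[\max_{\mathcal J}\|P_J\bm V\|^2\mid T]\le Cn\theta\log(1/\theta)$ for admissible $T$. On $\mathcal G^c$ we use $\E\|\bm W\|^4\le C\ell^2n^2$ and the Cauchy--Schwarz inequality. Together with (\ref{eq_W}), this gives
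\[
\frac1n\E\|\bm W\|^2\le C\theta\log(1/\theta)+8\sqrt\ell e^{-\lambda}+C\ell e^{-c\ell}\le C\frac{\log^2\lambda}{\sqrt\lambda},
\]
which completes the proof.

\subsection{Transcendental orders: proof of Proposition \ref{prop_trans}}
For transcendental $d$, we show that $D$ is superregular in the sense used for convolutional codes \cite{GRS}. We then use the familiar fact that one spare equation identifies a support almost surely, as in \cite{WV}.

For $m\le n$, let $M^{(m)}$ consist of the first $m$ rows of $M$ and the columns in $\{1,2\}\times[m]$. Let $\bm X^{(m)}$ and $\bm V^{(m)}$ be the corresponding parts of $\bm X$ and $\bm V$. By triangularity, $\bm X^{(m)}=M^{(m)}\bm V^{(m)}$.

We first claim that $M^{(m)}_J$ is injective whenever $J\subset\{1,2\}\times[m]$ satisfies
\begin{equation}\label{eq_hall}
|J([s,m])|\le m-s+1\qquad(1\le s\le m).
\end{equation}
Write $J=(\{1\}\times A)\cup(\{2\}\times B)$ with $B=\{j_1<\dots<j_k\}$. Let $R=\{t_1<\dots<t_k\}$ consist of the $k$ largest elements of $[m]\setminus A$. By (\ref{eq_hall}), these exist and $t_i\ge j_i$. The determinant of $D[R,B]$ is a polynomial in $d$ with rational coefficients. As $D_{tj}$ has leading term $(-d)^{t-j}/(t-j)!$, the coefficient of $(-d)^{\sum(t_i-j_i)}$ is
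\[
\prod_{i=1}^k\frac{j_i!}{t_i!}\cdot\det\left[\binom{t_i}{j_l}\right]_{i,l=1}^k .
\]
For increasing sequences of nonnegative integers with $t_i\ge j_i$, this binomial determinant is positive \cite[Corollary 2]{GV}. Since $d$ is transcendental, $D[R,B]$ is invertible. The claim follows because $R$ is disjoint from $A$.

Call $m$ a \emph{checkpoint} of $J$ if all inequalities in (\ref{eq_hall}) are strict. Then $J$ still satisfies (\ref{eq_hall}) after any one index is added. So no column of $M^{(m)}$ outside $J$ lies in the range of $M_J^{(m)}$. If $T([m])\not\subset J$, the event $\bm X^{(m)}\in\operatorname{range}M_J^{(m)}$ therefore confines $\bm V_T$ to a proper subspace, and it has conditional probability zero. There are finitely many pairs $(m,J)$. Hence, almost surely, any solution of $M^{(m)}\bm v=\bm X^{(m)}$ whose support has $m$ as a checkpoint equals $\bm V^{(m)}$.

Let $\widetilde m$ be the largest $m$ for which such a solution exists, with $\widetilde m=0$ if there is none. Almost surely, $\widetilde m$ is the largest $m$ that is a checkpoint of $T([m])$, and the data determine $\xi_1,\dots,\xi_{\widetilde m}$. Equivalently, $\widetilde m$ is the first minimizer on $\{0,\dots,n\}$ of the random walk $S_m=|T([m])|-m$, which has drift $a+b-1<0$. Thus
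\[
\PP(n-\widetilde m=k)\le\PP(S_n-S_{n-k}\ge0)\le e^{-ck}.
\]
Take $\check\mu_t=\sg\sum_{j\le\min(t,\widetilde m)}\psi_{t-j}\xi_j$. Conditioning on $T$, we obtain
\[
\E\|\check{\bm\mu}-\bm\mu\|^2\le C\sg^2\,\E(n-\widetilde m)^{2d+2}\le C\sg^2,
\]
which proves the proposition.

\section{Proof of Theorem \ref{thm_up}}\label{app_up}
\subsection{An analytic family of Toeplitz matrices}
For a bounded function $g$ on $(0,2\pi)$, define the $n\times n$ matrix
\[
\sfT(g)_{tj}=\frac1{2\pi}\int_0^{2\pi}g(u)e^{-\ii(t-j)u}\,\dd u .
\]
Then $\|\sfT(g)\|\le\|g\|_\infty$, and $D=\sfT(h)$ for the periodic function $h(u)=(1-e^{\ii u})^d$. Powers are taken on the principal branch. For complex $w$ with $|w|\le1$, set
\[
g_w(u)=e^{\ii d(u-\pi)}(1-we^{-\ii u})^d,\qquad\Delta(w)=\det\sfT(g_w)[R,B].
\]
The function $\Delta$ is analytic in the open unit disc and continuous on its closure. All singular values of $\sfT(g_w)[R,B]$ are at most $2^d$, so $|\Delta(w)|\le2^{dn}$. The next two lemmas describe this family at the center and on an arc of the boundary.

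\begin{lemma}\label{lem_center}
Under the assumptions of Theorem \ref{thm_up}, we have $|\Delta(0)|\ge e^{-CLn}$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Direct integration gives
\[
\sfT(g_0)_{tj}=\frac{\sin\pi d}{\pi(j+d-t)}.
\]
Put $y_i=j_i+d$ and $L'=L+d$. We use Cauchy's determinant formula and the identity
\[
(t_i-y_l)(y_i-t_l)=(t_i-t_l)(y_i-y_l)-(y_i-t_i)(y_l-t_l)
\]
to obtain
\[
|\Delta(0)|=\left|\frac{\sin\pi d}{\pi}\right|^k\prod_{i}\frac1{|y_i-t_i|}\prod_{i<l}\left|1-\frac{(y_i-t_i)(y_l-t_l)}{(t_i-t_l)(y_i-y_l)}\right|^{-1}.
\]
Here $|y_i-t_i|\le L'$, while $|t_i-t_l|$ and $|y_i-y_l|$ are at least $l-i$. Since $\prod_{s\ge1}(1+L'^2/s^2)=\sinh(\pi L')/(\pi L')$,
\[
|\Delta(0)|\ge\left(\frac{|\sin\pi d|}{\sinh\pi L'}\right)^k .
\]
As $d$ is not an integer, $\sin\pi d\ne0$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem_arc}
Let $1\le m\le n$ be an integer, and let $w=e^{\ii\phi}$ with $0<\phi\le m/(e^2n)$. Then
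\[
\sfT(g_w)[R,B]=G_0+G_1+G_2,
\]
where $G_0$ has the same singular values as $D[R,B]$, $\operatorname{rank}G_1\le m$, and $\|G_2\|\le e^{-m/2}$.
\end{lemma}

\begin{proof}
For $0<x<2\pi$ we have $1-e^{\pm\ii x}=2\sin(x/2)e^{\pm\ii(x-\pi)/2}$, and hence
\[
(1-e^{-\ii x})^d=e^{-\ii d(x-\pi)}h(x).
\]
Taking $x=u-\phi$ when $u>\phi$, and $x=u-\phi+2\pi$ when $u<\phi$, we find
\[
g_w(u)=\begin{cases}e^{\ii d\phi}h(u-\phi),&\phi<u<2\pi,\\ e^{-2\pi\ii d}e^{\ii d\phi}h(u-\phi),&0<u<\phi.\end{cases}
\]
Thus $g_w=e^{\ii d\phi}h(\cdot-\phi)+\rho$, where $\rho$ vanishes outside $(0,\phi)$ and $|\rho|\le2\phi^d\le2$.

The Toeplitz matrix of the first term has entries $e^{\ii d\phi}e^{-\ii t\phi}D_{tj}e^{\ii j\phi}$. Let $G_0$ be its $[R,B]$ submatrix. It differs from $D[R,B]$ by diagonal unitary factors. For the second term,
\[
\sfT(\rho)_{tj}=\frac1{2\pi}\int_0^\phi\rho(u)e^{-\ii tu}e^{\ii ju}\,\dd u .
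\]
Replacing $e^{\ii ju}$ by $\sum_{s<m}(\ii ju)^s/s!$ gives a matrix $G_1$ of rank at most $m$. The Taylor remainder is at most $(n\phi)^m/m!\le e^{-m}$. So the remaining matrix $G_2$ has entries bounded by $\phi e^{-m}$, and $\|G_2\|\le n\phi e^{-m}\le me^{-m}\le e^{-m/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_up}}
Let $N$ be the number of singular values of $D[R,B]$ in $[0,e^{-\lambda}]$, and put $m=\lfloor N/2\rfloor$. If $m<2\lambda$, then $N\le6\lambda\le6n/\sqrt\lambda$, because $\lambda\le n^{2/3}$. We may therefore assume $m\ge2\lambda$.

Let $0<\phi\le\phi_0:=m/(e^2n)$, and use the decomposition in Lemma \ref{lem_arc}. On a subspace of dimension $2m$ we have $\|G_0\bm v\|\le e^{-\lambda}\|\bm v\|$. Its intersection with $\ker G_1$ has dimension at least $m$, and $\|G_2\|\le e^{-\lambda}$. So at least $m$ singular values of $G_0+G_1+G_2$ are at most $2e^{-\lambda}$. Hence
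\[
|\Delta(e^{\ii\phi})|\le2^{(d+1)n}e^{-\lambda m}\qquad(0<\phi\le\phi_0).
\]
On the rest of the circle, $|\Delta|\le2^{dn}$. By Lemma \ref{lem_center} and the subharmonicity of $\log|\Delta|$,
\[
-CLn\le\log|\Delta(0)|\le\frac1{2\pi}\int_0^{2\pi}\log|\Delta(e^{\ii\phi})|\,\dd\phi\le(d+1)n\log2-\frac{\lambda m^2}{2\pi e^2n}.
\]
Therefore $m\le Cn\sqrt{L/\lambda}$, with $C$ depending only on $d$. Since $N\le3m$, the first assertion follows. The rank bound is the case $\lambda=n^{2/3}$. \qed

\end{document}
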